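# The price of safe active learning for misspecified generalized linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Active learning heuristics can save labels, but under a misspecified model they can also do worse than random sampling. We determine how many labels it takes to obtain the better of the two outcomes. We work with penalized generalized linear models in arbitrary dimension, with no assumption on the distribution of the labels. For strategies that refit the model after every label and draw the next point from a smooth bounded density, no extra label is needed: one algorithm using $n$ labels matches, up to a vanishing error, the best of several such strategies that are each given $n$ labels. For maximum uncertainty sampling, a zero-temperature limit of these strategies, every algorithm needs $(2-o(1))n$ labels. The first result rests on a dimension-free bound on the effect of one label on all later queries. This bound also shows that the error of a sequential strategy concentrates at rate $n^{-1/2}$, and that $B$ refits reproduce it within $O(B^{-1/2})$.

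## 1 Introduction

A practitioner who adopts an active learning heuristic does not know whether it will beat random sampling on the problem at hand. Bach [1] took this as the main obstacle to using active learning. He responded with estimators of generalization performance and with algorithms designed for consistency. His analysis keeps the dimension fixed, and it treats sequentially dependent queries only for well-specified models.

Later work gave finite-sample bounds for importance weighted learners [2] and nearly optimal designs for large samples [3, 4]. When the dimension is proportional to the sample size, precise results exist for one or two fits on Gaussian-type inputs [5, 6]. These results do not show how to keep the full benefit of a given heuristic while being protected from its failures.

Splitting the budget between the heuristic and random sampling gives such protection, at the cost of a factor of two in labels. Online portfolios [7, 8] and curve fitting on a pilot sample [9] try to avoid this cost, but to our knowledge without a distribution-free guarantee at the same budget. There is a reason for the difficulty: comparing two black-box learners at sample size $n$ takes many times $n$ labels [10]. Some population quantities can be estimated from far fewer labels, but the classification results of [11] assume Gaussian inputs and a correct model.

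In this paper, we show that the price of this protection is a factor of one for smooth sequential strategies (Proposition 4), and a factor of two for maximum uncertainty sampling (Proposition 5). Sections 2 and 3 describe the models and the strategies. Section 4 controls the dependence between successive queries, in any dimension and under any misspecification. Section 5 presents the algorithm, and Section 6 the lower bound.

## 2 Generalized linear models

Let $z=(x,y)$ have distribution $p_0$, with $x\in\mathbb R^d$. We consider an exponential family with sufficient statistic $T(y)\in\mathbb R^k$ and log-partition function $\psi$. We assume that $|T(y)|\le1$, which covers logistic and softmax regression. Here $|\cdot|$ is the Euclidean or Frobenius norm. For $\theta\in\mathbb R^{d\times k}$, the loss and the generalization error are

$$\ell(y,f)=\psi(f)-f^\top T(y),\qquad L(\theta)=E_{p_0}\ell(y,\theta^\top x).$$

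We have $|\nabla\psi|\le1$ and $0\preccurlyeq\nabla^2\psi\preccurlyeq I$. Moving the natural parameter by $h$ changes the density by a factor of at most $e^{2|h|}$. This gives the self-concordance property (see [12])

$$e^{-2|h|}\nabla^2\psi(f)\preccurlyeq\nabla^2\psi(f+h)\preccurlyeq e^{2|h|}\nabla^2\psi(f).\tag{1}$$

**Maximum likelihood estimation.** Given a weight function $w$, a matrix $\Lambda\succ0$ and a finite multiset $S$ of labelled points, let

$$\theta(S)=\arg\min_\theta\sum_{(x,y)\in S}w(x)\ell(y,\theta^\top x)+\tfrac12\operatorname{tr}\theta^\top\Lambda\theta.\tag{2}$$

**Regularization.** Let $n$ be the label budget. We assume that, for a constant $\kappa$,

$$x^\top\Lambda^{-1}x\le\kappa\ \text{ on the support of }p_0,\qquad n\,E_{p_0}xx^\top\preccurlyeq\kappa\Lambda.\tag{3}$$

This condition involves no labels. It holds for a constant ridge penalty in the usual proportional regime, where $|x|\le1$, $Exx^\top\preccurlyeq O(1/d)I$ and $n=O(d)$. In that regime the excess error does not vanish, and both the strategy and the budget affect it at constant order. For any inputs with $|x|\le 1$, including kernel features, (3) holds with $\Lambda=\lambda I+\gamma nExx^\top$ and fixed $\lambda,\gamma>0$.

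Replacing $x$ by $\Lambda^{-1/2}x$, we take $\Lambda=I$ when analyzing a strategy. Then $L$ is $2\sqrt{\kappa/n}$-Lipschitz.

**Model specification.** The conditional distribution $p_0(y|x)$ is arbitrary.

## 3 Active learning set-up

Unlabelled samples from $p_0(x)$ are free. Each query at $x$ returns an independent label from $p_0(y|x)$.

Fix $R\ge2$. A *smooth strategy* consists of a penalty satisfying (3), a weight function $w(x)\in[0,R]$, and scores $r_t(x,f)\in[1,R]$ whose gradients and Hessians in $f$ have norm at most $R$. It starts from $S_0=\emptyset$. At each step $t=1,\dots,n$, it adds to $S_{t-1}$ a labelled point drawn from $\rho_t(z|S_{t-1})\,dp_0(z)$, where

$$\rho_t(z|S)=\frac{r_t(x,\theta(S)^\top x)}{\int r_t(x',\theta(S)^\top x')\,dp_0(z')}.$$

The model is thus refitted after every label. The performance of the strategy is $G=EL(\theta(S_n))$.

Random sampling is the case $r_t=1$. Fixed designs with bounded density ratios are also included. So is tempered uncertainty sampling (see, e.g., [13]) for logistic or softmax regression, where $\log r_t$ is any fixed positive multiple of the predictive entropy. The weights need not correct the sampling bias.

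Throughout, $\|\cdot\|$ is the norm of $L^2(p_0)$, and $C$ denotes constants that depend only on $(k,\kappa,R)$.

## 4 Dimension-free analysis

### 4.1 Influence of one point on the ML estimator

In high dimension, one new label typically moves every prediction by about $n^{-1/2}$. The next proposition shows that the moves caused by different labels are nearly orthogonal (for a proof, see Appendix A).

**Proposition 1** *Let $\phi(z',f)$ have gradient and Hessian in $f$ of norm at most $R$. For any finite multiset $S$, the kernel*

$$\Phi(z,z')=\phi(z',\theta(S+z)^\top x')-\phi(z',\theta(S)^\top x')$$

*satisfies $\sup_z\|\Phi(z,\cdot)\|^2\le C/n$. As an operator on $L^2(p_0)$, it has norm at most $C/n$.*

### 4.2 Expected performance gain

The criterion of [1] measures the immediate gain from a label. We need its total effect, including its effect on all later queries. For every finite multiset $S$, define

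$$u_n(S)=L(\theta(S)),\qquad u_{t-1}(S)=\int\rho_t(z|S)\,u_t(S+z)\,dp_0(z),$$

so that $G=u_0(\emptyset)$. Inserting $z$ at time $t$ changes the expected final error by

$$v_t(S,z)=u_t(S+z)-u_t(S).$$

**Proposition 2** *(for a proof, see Appendix B) For every smooth strategy, every $t$ and every $S$, we have $\|v_t(S,\cdot)\|\le C/n$.*

A direct coupling of two runs does not give this. One extra label can alter about $\sqrt n$ later queries, each of which alters others, and the resulting bound grows like $e^{C\sqrt n}$. Our proof uses a change of measure and keeps the cancellations of Proposition 1. It is in the spirit of gradient bounds for Markov semigroups [14].

### 4.3 Dependent observations

We now compare a smooth strategy with any other adapted process $(S'_t)$ with $S'_0=\emptyset$. At step $t$, this process adds a point whose conditional density with respect to $p_0$ is $\rho'_t\le R$. We allow $\int\rho'_t\,dp_0<1$, in which case it adds nothing with the remaining probability. No smoothness is required of it.

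**Proposition 3** *(for a proof, see Appendix C) We have*

$$E\big|L(\theta(S'_n))-G\big|\le\frac C{\sqrt n}+\frac Cn\sum_{t=1}^nE\big\|\rho'_t-\rho_t(\cdot|S'_{t-1})\big\|.\tag{4}$$

*In particular, $E|L(\theta(S_n))-G|\le C/\sqrt n$. If the estimator used for sampling is refreshed only at the start of $B\le n$ batches of length at most $\lceil n/B\rceil$, then $E|L(\theta(S'_n))-G|\le C/\sqrt B$.*

The number of refits needed for a given accuracy is therefore independent of $n$, $d$ and $p_0$.

## 5 Algorithm

Our main result is that choosing among smooth strategies costs asymptotically nothing.

**Proposition 4** *(for a proof, see Appendix D) For every $\varepsilon>0$ and every $K$, there is $n_0=n_0(\varepsilon,K,k,\kappa,R)$ with the following property. For $n\ge n_0$ and any $K$ smooth strategies with budget $n$, there is an algorithm that uses at most $n$ labels in total and returns $\hat\theta$ such that*

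$$EL(\hat\theta)\le\min_{j\le K}G_j+\varepsilon$$

*for every dimension and every $p_0$ satisfying (3). The same holds, with $n_0=n_0(\varepsilon,k,\kappa,R)$, for the infinite class of all smooth strategies with unit weights, a given penalty, and scores of the form $r_t(x,f)=r(f)$.*

If random sampling is one of the strategies, the algorithm is never worse than random by more than $\varepsilon$. It also retains the gain of the best heuristic, up to $\varepsilon$. It has three ingredients:

1. By Proposition 3, each sequential strategy can be replaced by a computation with a bounded number of layers, acting on the labels of $O(n)$ candidate points.
2. We buy a small random fraction of these labels. This suffices to produce a very noisy copy of all of them. We carry out the computation on the noisy copy, and the noise averages out at the end.
3. We spend the remaining budget on the strategy with the smallest estimated error.

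Proposition 4 is an existence result. The value of $n_0$ given by the proof is a tower of exponentials, and we do not propose the algorithm for practical use.

## 6 Maximum uncertainty sampling

For logistic regression on a finite pool, *maximum uncertainty sampling* queries the point with the smallest $|\theta(S_{t-1})^\top x|$, breaking ties by the order of the pool. It is the limit of tempered uncertainty sampling as the temperature tends to zero. Let $G_{\rm maxunc}$ and $G_{\rm random}$ be the performances of this rule and of random sampling, with $n$ labels, unit weights and $\Lambda=I$.

**Proposition 5** *(for a proof, see Appendix E) For every $\delta>0$ there is $\varepsilon>0$ such that the following holds for all large $n$. There is a marginal $p_0(x)$ on $O(n)$ points, satisfying (3) with $\kappa=2$, on which every algorithm making at most $(2-\delta)n$ queries has expected generalization error at least*

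$$\min(G_{\rm maxunc},G_{\rm random})+\varepsilon$$

*for some $p_0(y|x)$. The algorithm may know $p_0(x)$, query any points adaptively, and return any predictor.*

The factor of two is attained by running both methods and comparing them on $\lceil\sqrt n\rceil$ fresh labelled points. Indeed, both estimators satisfy $|\theta|^2\le2n\log2$, so their losses have bounded variance.

The lower bound holds because the greedy rule reacts to arbitrarily small differences in uncertainty. These differences can make it evaluate a circuit whose usefulness stays hidden until nearly the whole budget is spent.

## 7 Conclusion

We have shown that smooth sequential strategies can be made safe at no asymptotic cost in labels, whereas making maximum uncertainty sampling safe doubles the budget. Several questions remain. Our analysis covers fixed weight functions, but not importance weights computed from the current estimator. Our guarantees are additive and use condition (3). Finally, it would be useful to find conditions on $p_0$ under which Proposition 4 holds at realistic sample sizes.

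## A Proof of Proposition 1

Fix $S$. Add $z=(x,y)$ to (2) with weight $sw(x)$, where $s\in[0,1]$. Let $\theta(S)+\Delta_s$ be the minimizer and $H_s\succcurlyeq I$ the Hessian there. Note that $H_0$ does not depend on $z$. For $(x_i,y_i)\in S$ and $a\in\mathbb R^k$, write

$$|a|_i^2=w(x_i)\,a^\top\nabla^2\psi(\theta(S)^\top x_i)\,a.$$

**Bounds for each point.** Differentiating the optimality condition gives $H_s\dot\Delta_s=-w(x)xg_s^\top$, with $|g_s|\le2$. Hence $|\dot\Delta_s|$, $|\Delta_s|$ and $H_s[\dot\Delta_s,\dot\Delta_s]$ are at most $C$. In particular $|\Delta_s^\top x_i|\le C$ for all $i$, and (1) yields

$$\sum_i|\dot\Delta_s^\top x_i|_i^2\le C.\tag{5}$$

**Second moments.** Let $m(s)=\sup_{|\xi|=1}E_z\langle\xi,\Delta_s\rangle^2$. Fix a unit $\xi$ and put $\zeta=H_0^{-1}\xi$. Then

$$|\zeta|^2+\sum_i|\zeta^\top x_i|_i^2=\langle\xi,H_0^{-1}\xi\rangle\le1.\tag{6}$$

We have $\langle\xi,\dot\Delta_s\rangle=H_s[\zeta,\dot\Delta_s]-(H_s-H_0)[\zeta,\dot\Delta_s]$. The first term is at most $C|\zeta^\top x|$ in absolute value, and so is the contribution of the new point to the second term. By (1), the points of $S$ contribute at most

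$$C\sum_i|\Delta_s^\top x_i|\;|\zeta^\top x_i|_i\;|\dot\Delta_s^\top x_i|_i.$$

The Cauchy–Schwarz inequality and (5) give

$$\langle\xi,\dot\Delta_s\rangle^2\le C|\zeta^\top x|^2+C\sum_i|\zeta^\top x_i|_i^2\,|\Delta_s^\top x_i|^2.$$

Now $E_z|\zeta^\top x|^2\le\kappa/n$ and $E_z|\Delta_s^\top x_i|^2\le k\kappa\,m(s)$. With (6), we obtain $m(s)\le C\int_0^s(1/n+m(s'))\,ds'$. Gronwall's lemma gives $m(1)\le C/n$.

**The kernel.** Write $\Delta(z)=\Delta_1$. We have shown that

$$\sup_zE_{z'}|\Delta(z)^\top x'|^2\le C/n,\qquad\sup_{z'}E_z|\Delta(z)^\top x'|^2\le C/n.\tag{7}$$

The first inequality gives the bound on $\|\Phi(z,\cdot)\|$. Next, with $g(z')=\nabla_f\phi(z',\theta(S)^\top x')$, a Taylor expansion gives

$$\Phi(z,z')=\langle\Delta(z),x'g(z')^\top\rangle+O(|\Delta(z)^\top x'|^2).$$

The first kernel has operator norm at most $\sqrt{m(1)}\,R\sqrt{\kappa/n}\le C/n$. The remainder has operator norm at most $C/n$, by (7) and Schur's test. ∎

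## B Proof of Proposition 2

Let $M_t=\sup_S\|v_t(S,\cdot)\|$. For $\phi=\ell$, we have $v_n(S,\cdot)=\Phi1$. Hence $M_n\le C/n$.

Fix $t$ and $S$, and now let $\Phi$ be the kernel associated with $\phi=r_t$. If $\bar r(S)\in[1,R]$ denotes the normalizing constant of $\rho_t(\cdot|S)$, then

$$D(z,z'):=\rho_t(z'|S+z)-\rho_t(z'|S)=\frac{\Phi(z,z')-\rho_t(z'|S)\,(\Phi1)(z)}{\bar r(S+z)}.$$

Thus $D$ satisfies both bounds of Proposition 1. Moreover $D1=0$ and $\rho_t\ge1/R$, so

$$\int\frac{\rho_t(z'|S+z)^2}{\rho_t(z'|S)}\,dp_0(z')=1+\int\frac{D(z,z')^2}{\rho_t(z'|S)}\,dp_0(z')\le1+\frac Cn.\tag{8}$$

Using $S+z+z'=S+z'+z$ and $D1=0$, we get the identity

$$v_{t-1}(S,z)=\underbrace{\int\rho_t(z'|S+z)\,v_t(S+z',z)\,dp_0(z')}_{A_1(z)}+\underbrace{\int D(z,z')\,v_t(S,z')\,dp_0(z')}_{A_2(z)}.$$

The operator bound gives $\|A_2\|\le CM_t/n$. By the Cauchy–Schwarz inequality and (8),

$$A_1(z)^2\le\Big(1+\frac Cn\Big)\int\rho_t(z'|S)\,v_t(S+z',z)^2\,dp_0(z').$$

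The density on the right no longer depends on $z$. Integrating over $z$ first, we obtain $\|A_1\|^2\le(1+C/n)M_t^2$.

Therefore $M_{t-1}\le(1+C/n)M_t$, and $M_t\le e^CM_n$ for all $t$. ∎

## C Proof of Proposition 3

We use the standard telescoping argument for value functions [15]. Let $V_t=u_t(S'_t)-u_t(S'_{t-1})$. This equals $v_t(S'_{t-1},z)$ if $z$ is added at step $t$, and zero if nothing is added. Then

$$L(\theta(S'_n))-G=\sum_t\Big(V_t-\int\rho'_tv_t\,dp_0\Big)+\sum_t\int(\rho'_t-\rho_t)\,v_t\,dp_0,$$

where $\rho_t$ and $v_t$ are evaluated at $S'_{t-1}$. By Proposition 2, the first sum is a martingale with variance at most $nR(C/n)^2$. The Cauchy–Schwarz inequality bounds the second sum. This proves (4).

Now let $s<t$. By strong convexity, $|\theta(S'_t)-\theta(S'_s)|$ is at most the norm of the sum of the gradients, at $\theta(S'_s)$, of the terms added in between. Each gradient has norm at most $C$. By (3), its conditional mean has norm at most $C/\sqrt n$. Hence

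$$E|\theta(S'_t)-\theta(S'_s)|^2\le C(t-s).\tag{9}$$

Also by (3), the sampling density is a $C/\sqrt n$-Lipschitz function of $\theta$, with values in $L^2(p_0)$. In the batched process $t-s\le2n/B$, so each expectation on the right of (4) is at most $C/\sqrt B$. ∎

## D Proof of Proposition 4

We first prove the following claim.

*For every $\varepsilon'>0$ and all $n\ge n_1(\varepsilon',k,\kappa,R)$, every smooth strategy admits an estimator $\widehat G$ that uses at most $\varepsilon'n$ labels and satisfies $E|\widehat G-G|\le\varepsilon'$.*

Fix a small $\delta>0$. Constants written $C_\delta$ may also depend on $\delta$.

### D.1 A surrogate experiment

Draw independent points $x_{tl}\sim p_0(x)$ and uniform variables $U_{tl}\in[0,1]$, for $1\le t\le n$ and $0\le l\le Q$. Points with $l\ge1$ are candidates for step $t$, and points with $l=0$ are test points. Each has a label $y_{tl}$, which we see only if we query it. The experiment below is defined from all these labels, but will never be run.

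**Screening.** We control the spectral norm of the data with a barrier argument, as in [16, 17]. Go through the candidates in lexicographic order, and then through the test points. Start from $W=bI$. For each point $x$, let $W_+=W+(2\kappa/n)I$.

- If $x^\top W_+^{-1}x\le1/2$, keep $x$ and replace $W$ by $W_+-xx^\top$.
- Otherwise, discard $x$ and replace $W$ by $W_+$.

The matrix stays positive definite. By the Sherman–Morrison formula and (3), the conditional mean of its new inverse is at most

$$W_+^{-1}+(2\kappa/n)W_+^{-2}\preccurlyeq W^{-1}.$$

Thus $EW^{-1}\preccurlyeq I/b$ throughout, and each point is discarded with probability at most $2\kappa/b$. Let $X$ be the matrix with rows $x_{tl}^\top$, with discarded rows set to zero. Positivity of $W$ gives

$$\|X\|_{\rm op}^2\le b':=b+2\kappa(Q+1).$$

Choose $Q$, and then $b$, so that $(1-1/R)^Q+2Q\kappa/b\le\delta^2$.

**Selection.** Use $\lceil\delta^{-2}\rceil$ batches. At the start of each batch, and at the end, compute an approximate fit $\tilde\theta$ as described below. At step $t$, if no candidate of that step was discarded, add the first one for which

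$$U_{tl}\le r_t(x_{tl},\tilde\theta^\top x_{tl})/R,$$

if there is one. Otherwise add nothing. Let $e_{tl}$ indicate the points added so far, and let $S'_t$ be the resulting process.

**Fitting.** Let $\gamma=1/(1+Rb')$. Starting from $a=0$, iterate

$$a_{tl}\leftarrow(1-\gamma)a_{tl}+\gamma\,e_{tl}\,w(x_{tl})\big(T(y_{tl})-\nabla\psi((XX^\top a)_{tl})\big).\tag{10}$$

For $\theta=X^\top a$, this is gradient descent on (2). It depends only on the points already added, keeps $|a_{tl}|\le2R$, and contracts by a factor $1-\gamma$. The minimizer has norm at most $2R\sqrt{b'n}$. So $C_\delta$ iterations give a fit $\tilde\theta$ within $\delta\sqrt n$ of it.

**Accuracy.** The selection rule is truncated rejection sampling. Hence $\rho'_t$ is pointwise at most the sampling density at $\tilde\theta$, and the missing mass has mean at most $\delta^2$. The two functions thus differ by at most $\sqrt R\,\delta$ in expected norm. By (4) and (9), the final fit satisfies $E|L(\tilde\theta)-G|\le C\delta+C/\sqrt n$.

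Let $f_t$ be the projection of $(X\tilde\theta)_{t0}$ on the ball of radius $1/\delta$, and let $\widetilde G=\frac1n\sum_t\ell(y_{t0},f_t)$. The test points are independent of $\tilde\theta$, and $E|\tilde\theta^\top x_{t0}|^2\le C$ by (9). Discarding and projecting therefore change the average loss by at most $C\delta$ in expectation, and

$$E|\widetilde G-G|\le C\delta+C/\sqrt n.\tag{11}$$

### D.2 The experiment as a sequence of layers

We store the experiment in an array $s\in(\mathbb R^D)^n$, with $D\le C_\delta$ and norm $\|s\|_n^2=\frac1n\sum_t|s_t|^2$. Row $t$ holds $(T(y_{tl}),e_{tl},a_{tl})_l$, together with slots for the predictions and the test loss. Initially, all entries other than the $T(y_{tl})$ are zero.

The computation of $\widetilde G$ consists of $C_\delta$ layers of the form

$$s\mapsto\big(g_t((As)_t)\big)_{t\le n},$$

followed by an average over rows. The linear map $A$ writes $XX^\top a$ into the prediction slots and copies the other entries, so $\|A\|_{\rm op}\le C_\delta$. The map $g_t$ resets $a$, applies (10), selects a candidate, evaluates the test loss, or does nothing. It then clears the prediction slots. Both $A$ and the maps $g_t$ are known without any label.

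We extend $g_t$ to $\mathbb R^D$ by first projecting the stored variables on their bounded convex ranges. It is then bounded by $C_\delta$. It is also $C_\delta$-Lipschitz, apart from the comparisons with the $U_{tl}$.

**Stability.** Suppose that errors are added to the initial array, and before and after each map $g_t$. If their expected $\|\cdot\|_n$-norms tend to zero, then the final error tends to zero in probability, uniformly in $n$ and $p_0$.

This follows by induction over the layers, and only the comparisons need an argument. Let $\Delta$ be the error in their input, and let $h>0$. The choice in row $t$ changes only if $|\Delta_t|>h$, or if some $U_{tl}$ is within $h$ of its unperturbed threshold. The first event concerns a fraction at most $\|\Delta\|_n^2/h^2$ of the rows. The second has probability at most $2Qh$, because each $U_{tl}$ is independent of its threshold.

### D.3 Computing with few labels

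We call $s+\sigma Z$ a *noisy copy* of $s$ at level $\sigma$, where $Z$ is an independent standard Gaussian array. We will generate, exactly in distribution, noisy copies of the arrays of a slightly perturbed computation.

The nonlinear step uses deconvolution kernels [18]. Lou, Bresler and Pananjady [19] transform the mean of a Gaussian observation nonlinearly, up to an error in total variation. Here the error is put in the mean instead, so that it does not accumulate over the $n$ rows.

**A flat density.** Let $\xi_\sigma\in\mathbb R^D$ have independent coordinates. Each equals $\sigma$ times a standard Laplace variable with probability $\alpha=\sigma^{-3}$, and zero otherwise. Then $E|\xi_\sigma|^2=2D/\sigma$. For large $\sigma$, the density $h_\sigma$ of $\xi_\sigma+\sigma Z$ satisfies

$$|\log h_\sigma(v)-\log h_\sigma(v')|\le\sqrt{D/\sigma}\,|v-v'|.\tag{12}$$

To see this, divide one coordinate by $\sigma$. Its density becomes $h=(1-\alpha)\varphi+\alpha\lambda$, where $\varphi$ is standard normal and $\lambda$ is its convolution with the Laplace density. We have $|\lambda'|\le\lambda$, and hence $\lambda(v)\ge\lambda(0)e^{-|v|}$. For $|v|\le\sqrt\sigma$, we have $|\varphi'|\le\sqrt\sigma\varphi$. For $|v|>\sqrt\sigma$ and large $\sigma$, we have $|\varphi'|\le\alpha\lambda$. So $|h'|\le\sqrt\sigma\,h$, which gives (12).

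**First copy.** An initial row satisfies $|s_t|\le\sqrt D$. By (12),

$$h_{\sigma_0}(v-s_t)\ge(1-p)\,h_{\sigma_0}(v),\qquad p=D/\sqrt{\sigma_0}.$$

Treat the rows independently. With probability $1-p$, draw from $h_{\sigma_0}$ and query nothing. With probability $p$, query the $Q+1$ labels of the row and draw from the density

$$\big[h_{\sigma_0}(\cdot-s_t)-(1-p)h_{\sigma_0}\big]/p.$$

The result is a noisy copy of $s+\xi_{\sigma_0}$ at level $\sigma_0$.

**Linear step.** Given a noisy copy of $s$ at level $\sigma$, apply $A$ and add independent Gaussian noise with covariance $\sigma^2(C_\delta^2I-AA^\top)$. The result is a noisy copy of $As$ at level $C_\delta\sigma$.

**Nonlinear step.** Let $J\in\mathbb R^D$ have a Schwartz density whose Fourier transform has compact support. The normalized square of the Fourier transform of an even smooth bump function is such a density. Let $j$ be the density of $\eta J$.

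Let $\tilde j$ be the function with Fourier transform $\hat j(\omega)e^{\sigma^2|\omega|^2/2}$. It is real and integrable, has integral one, and satisfies $E\tilde j(v-\sigma Z)=j(v)$. Given row $v$ of a noisy copy at level $\sigma$, draw the new row $v'$ from

$$P_t(v'|v)=\int\tilde j(q-v)\,h_{\sigma'}(v'-g_t(q))\,dq.$$

This function of $v'$ integrates to one. By (12),

$$\frac{P_t(v'|v)}{h_{\sigma'}(v')}\ge1-\Big(e^{C_\delta\sqrt{D/\sigma'}}-1\Big)\int|\tilde j|.$$

It is therefore a probability density once $\sigma'\ge\sigma_0$ is large enough, in a way that does not depend on $n$.

If $v=s_t+\sigma Z_t$, then $v'$ has density $\int j(q-s_t)h_{\sigma'}(v'-g_t(q))\,dq$. This is the density of $g_t(s_t+\eta J)+\xi_{\sigma'}+\sigma'Z'$. Treating the rows independently, we obtain a noisy copy at level $\sigma'$ of the output of the layer, perturbed by $\eta J$ before $g_t$ and by $\xi_{\sigma'}$ after it.

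### D.4 End of the proof

Let $\widehat G$ be the average of the test loss slots in the last noisy copy. By (9), $G$ lies in a known interval of length $C$, and we project $\widehat G$ on that interval. We choose the parameters in the following order.

1. Take $\delta$ small, so that the term $C\delta$ in (11) is small.
2. Take $\eta$ small and $\sigma_0$ large. By the stability property, the perturbed average is then close to $\widetilde G$ with probability close to one. We also require $(Q+1)p\le\varepsilon'/2$.
3. Choose the successive noise levels. The last one, $\sigma_*$, does not depend on $n$.
4. Take $n$ large. The Gaussian noise in the average has variance $\sigma_*^2/n$, which tends to zero. So does the probability of needing more than $\varepsilon'n$ labels. In that event we query nothing and return any value in the interval.

This proves the claim.

Apply it to each of the $K$ strategies, and let $\hat\jmath$ minimize $\widehat G_j$. Then $EG_{\hat\jmath}\le\min_jG_j+2K\varepsilon'$. Run strategy $\hat\jmath$ on fresh points, omitting its last $\lceil K\varepsilon'n\rceil$ steps. By (4), the omission costs at most $CK\varepsilon'+C/\sqrt n$. The total number of labels is at most $n$, and a small enough $\varepsilon'$ gives the first statement.

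For the infinite class, the Arzelà–Ascoli theorem provides finitely many scores such that every score is within $\delta$ of one of them on $\{|f|\le1/\delta\}$. By Chebyshev's inequality, the corresponding densities at $\theta$ differ by at most $C\delta(1+|\theta|/\sqrt n)$ in norm. By (4) and (9), the performances differ by at most $C\delta+C/\sqrt n$. The second statement thus follows from the first. ∎

## E Proof of Proposition 5

We use labels $y\in\{-1,1\}$ and $\ell(y,f)=\log(2\cosh f)-yf$. It is enough to treat a budget of $(2-7\delta)n$ with $\delta$ small. We will choose small constants $c$, $\beta$ and $\mu$, in this order. Let $N=\lceil(1-\delta)n\rceil$ and $m=\lfloor cn\rfloor$.

### E.1 A function that hides its value

We use subset sums [20], with the Fourier argument that is standard for sources with fixed bits [21]. Let $P\in[4^m,2\cdot4^m]$ be prime, and draw $\alpha_1,\dots,\alpha_N$ independently and uniformly from $\{0,\dots,P-1\}$.

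Fix $q\not\equiv0\pmod P$. The probability that $q\alpha_i/P$ is within $\nu$ of an integer for at least $\delta N/2$ indices is at most $2^N(3\nu)^{\delta N/2}$. This is at most $4^{-N}$ for a small $\nu=\nu(\delta)$. By a union bound, we can fix the $\alpha_i$ so that this happens for no $q$.

For $b\in\{-1,1\}^N$, let $Z(b)=\sum_i\alpha_i(1+b_i)/2$. Let $h(b)\in\{-1,1\}^m$ encode the $m$ lowest binary digits of $Z(b)\bmod P$.

Suppose that at least $\delta N$ coordinates of $b$ are independent uniform signs and the others are fixed. Every nontrivial Fourier coefficient of $Z(b)\bmod P$ then has modulus at most $(\cos\pi\nu)^{\delta N/2}$. Choose $c<\delta/7$ so small that $P(\cos\pi\nu)^{\delta N/2}\to0$. Fourier inversion gives

$$\Pr(h(b)=s\mid\text{the fixed coordinates})=(1+o(1))\,2^{-m},\tag{13}$$

uniformly in $s$ and in the choice of fixed coordinates and values.

The function $h$ is computed by $2m+O(\log n)$ threshold gates. They perform long division by $P$, and then extract the binary digits from the top. Each gate tests whether the current remainder is at least $2^lP$, or at least $2^l$, and that amount is subtracted if so. The remainder is always affine in $b$ and in the earlier outputs. Hence gate $t$ has the form

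$$g_t=\operatorname{sign}\Big(\omega_{t0}+\sum_i\omega_{ti}b_i+\sum_{t'<t}\omega'_{tt'}g_{t'}\Big),\tag{14}$$

and half-integer thresholds keep the argument away from zero.

We append four *output gates* $(j,1),\dots,(j,4)$ for each $j\le m$, which copy $h_j(b)$. We pad with constant gates so that there are $n-N-1$ gates in all. Let $\Omega$ be the sum of the absolute values of all their coefficients.

### E.2 The pool

There are $m$ *target points*, each of mass $(1-\mu)/m$. The label of target $j$ has mean $\beta s_j$, where $s\in\{-1,1\}^m$. The mass $\mu$ is spread evenly over the following *control points*, of which there are at least $n$:

- a starting point $o$, first in the order of the pool, with label $+1$;
- $N$ input points, with labels $b_i$;
- two points $(t,+)$ and $(t,-)$ for each gate, both with label $+1$.

The unknowns are $b$ and $s$. Each feature vector is the concatenation of a main part and a small part.

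**Main parts.** These lie in $\mathbb R^{4m}$, with basis $(e_{jl})$. Target $j$ has main part $\frac\beta2\sum_{l=1}^4e_{jl}$. The two points of output gate $(j,l)$ have main parts $\pm\gamma e_{jl}$. All other main parts are zero.

To define $\gamma$, let $\theta_*=\operatorname{artanh}(\beta)/(2\beta)$, which lies in $[0.5,0.51]$ for small $\beta$. Since $0.6(1-\tanh0.6)>0.27$, some $u\in(0,0.6)$ satisfies $u(1-\tanh u)=\theta_*^2$. Put $\gamma=u/\theta_*\le1.2$, so that

$$\theta_*=\gamma(1-\tanh\gamma\theta_*).$$

With main parts alone, labelling one point of an output gate therefore sets its coordinate to $\pm\theta_*$.

**Small parts.** These have Gram matrix $\tau A$, where $\tau>0$ is chosen last and may depend on $n$. Let $M=3\Omega(n+1)$. For signs $\sigma,\sigma'$ and for $t'<t$, the nonzero off-diagonal entries of the symmetric matrix $A$ are

$$A_{(t,\sigma),o}=3\Omega t-\sigma\omega_{t0},\qquad A_{(t,\sigma),i}=-\sigma\omega_{ti},\qquad A_{(t,\sigma),(t',\sigma')}=-\sigma\sigma'\omega'_{tt'},$$

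together with $A_{(t,+),(t,-)}=M$ and $A_{o,\text{target}}=M$. Each diagonal entry exceeds by $2M$ the sum of the absolute values of the other entries in its row. Hence $A\succ0$.

For small $\beta$, $\mu$ and $\tau$, condition (3) holds with $\kappa=2$.

### E.3 Performance of the two methods

For a predictor with values $f_j$ on the targets, define the gain

$$\Gamma=\frac1m\sum_j(\beta s_jf_j-\log\cosh f_j).$$

Its generalization error is $(1-\mu)(\log2-\Gamma)$, plus a nonnegative contribution from the control points. Let $F(v)=\sup_f(vf-\log\cosh f)$. For $|v|\le1$, we have $v^2/2\le F(v)\le(1+v^2)v^2/2$. Note that $\Gamma\le F(\beta)$. Finally, let $g=\beta^4n/(2m)$.

**Maximum uncertainty.** We show by induction that it queries $o$, then all the inputs, and then the points $(t,g_t)$ in order. The first query is $o$, since all predictions are initially zero.

Along this sequence, $\theta=\sum_{i\in S}a_ix_i$ with $a_i=y_i-\tanh\theta^\top x_i$. As $\tau\to0$, the coefficient $a_i$ tends to $\bar a_i=y_i$, except for output points, where $\bar a_i=1-\tanh u$.

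A point that shares a main coordinate with a labelled point has a prediction with a nonzero limit. For every other point $p$, the prediction divided by $\tau$ tends to the score $\sum_{i\in S}A_{pi}\bar a_i$. These scores are as follows:

- Until the first gate is queried, unlabelled inputs have score zero.
- The two points of an unvisited gate $t$ have scores within $\Omega$ of $3\Omega t$.
- Labelled points, targets, and the unused points of visited gates have scores of absolute value at least $M$.

So the inputs come first, and then the gates in order. When gate $t$ is reached, the score of $(t,\sigma)$ is $3\Omega t$ minus $\sigma$ times the argument in (14). The point $(t,g_t)$ is thus the unique minimizer. There are finitely many cases, so one small $\tau$ works for all $b$.

After $n$ queries, the prediction at target $j$ tends to $2\beta\theta_*h_j(b)=\operatorname{artanh}(\beta)h_j(b)$. If $s=h(b)$, the gain tends to $F(\beta)$, and the control points contribute $O(\mu)$ to the error.

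**Random sampling.** By continuity we may take $\tau=0$. First fit the target labels alone. If target $j$ receives $N_j$ labels with sum $Y_j$, then $f_j=\beta^2(Y_j-N_j\tanh f_j)$. Hence

$$|f_j|\le\beta^2|Y_j|,\qquad|f_j-\beta^2Y_j|\le\beta^4N_j^2.$$

Using $\log\cosh f\le f^2/2$, we obtain

$$E\Gamma\ge\tfrac12\beta^4EN_1-2\beta^5EN_1^2\ge(1-\delta)g$$

for small $\beta$ and $\mu$, since $EN_1=(1-\mu)n/m$ and $EN_1^2\le2(n/m)^2$.

Now include the sampled control points. If output gate $(j,l)$ is hit $n_{jl}$ times, strong convexity shows that $\theta$ moves by at most $2\gamma(\sum n_{jl}^2)^{1/2}$. This has mean $O(\sqrt{\mu n})$. The control points therefore change the expected generalization error by $O(\sqrt\mu)$ in all.

### E.4 Lower bound

Consider two priors. In both, $b$ is uniform. Under $\mathbb P_1$ we set $s=h(b)$, while under $\mathbb P_0$ we draw $s$ uniformly and independently of $b$.

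Take $\varepsilon=\delta\beta^4/(8c)\le\delta g/4$, and suppose that some algorithm has expected error below $\min(G_{\rm maxunc},G_{\rm random})+\varepsilon$ for all $(b,s)$. For small $\mu$ and $\tau$, Section E.3 shows that its gain satisfies

$$\mathbb E_1\Gamma\ge F(\beta)-\delta g,\qquad\mathbb E_0\Gamma\ge(1-2\delta)g.\tag{15}$$

Under $\mathbb P_0$, the signs $s_j$ remain independent given the observations. Let $\hat s_j$ be their posterior means. A query at target $j$ changes $\hat s_j$ by a martingale increment with variance

$$\frac{\beta^2(1-\hat s_j^2)^2}{1-\beta^2\hat s_j^2}\le\beta^2,$$

and other queries leave it unchanged. Given the observations, the expected gain is at most $\bar\Gamma=\frac1m\sum_jF(\beta\hat s_j)\ge0$. If $n'$ is the number of target queries, then

$$\mathbb E_0\Gamma\le\mathbb E_0\bar\Gamma\le(1+\beta^2)\,g\,\mathbb E_0n'/n\le3g.\tag{16}$$

Let $\mathcal E$ be the event that the algorithm queries more than $(1-\delta)N$ distinct inputs. Stop its transcript just before this happens. By (13), the joint laws of $s$ and the stopped transcript under the two priors have likelihood ratio $1+o(1)$, uniformly. Since $F(\beta)-\Gamma\ge0$, (15) and (16) give

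$$\delta g\ge\mathbb E_1\big[(F(\beta)-\Gamma)1_{\mathcal E^c}\big]\ge(1-o(1))\big(F(\beta)\,\mathbb P_0(\mathcal E^c)-3g\big).$$

As $g/F(\beta)\le\beta^2n/m$, this forces $\mathbb P_0(\mathcal E^c)\le\delta$ when $\beta$ is small.

So under $\mathbb P_0$ the algorithm spends at least $(1-\delta)^3n$ queries on the inputs in expectation. This leaves

$$\mathbb E_0n'\le(2-7\delta)n-(1-\delta)^3n\le(1-4\delta)n.$$

For $\beta^2\le\delta$, (16) then gives $\mathbb E_0\Gamma\le(1-3\delta)g$, which contradicts (15). ∎
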